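# The price of approximate projections in constrained nonlinear least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss-Newton methods with approximate projections need access to the feasible set only through a linear optimization (LO) oracle. We ask how many LO calls are required to make the projected-gradient residual at most $\varepsilon$. We consider normalized problems in $\mathbb R^n$, with a convex feasible set in the unit ball, a Lipschitz gradient and a well-conditioned Jacobian. For small $\varepsilon$ and every $n\ge c_1\log^2(1/\varepsilon)$, we prove that every randomized algorithm needs $\Omega(\varepsilon^{-2}\min\{n,\varepsilon^{-2}\})$ calls in the worst case over the set and its oracle. This holds even when the residual map is a fixed analytic map known in advance. A Gauss-Newton method attains the bound up to a constant if $n\ge\varepsilon^{-2}$, and up to a factor $O(\log(1/\varepsilon))$ otherwise. Its $O(\varepsilon^{-2})$ function and Jacobian evaluations are also optimal for $n\ge c_1\log^2(1/\varepsilon)$.

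**Keywords:** constrained nonlinear least squares; approximate projection; Gauss-Newton method; linear optimization oracle; lower complexity bounds.

## 1 Introduction

We study the problem

$$\min_{x\in C}\ G(x):=\tfrac12\|F(x)\|^2, \tag{1}$$

where $C\subset\mathbb R^n$ is compact and convex and $F$ is continuously differentiable. With $P_C$ denoting the Euclidean projection, stationarity is measured by

$$\operatorname{res}(x):=\|x-P_C(x-\nabla G(x))\|. \tag{2}$$

The proximal Gauss-Newton method of Salzo and Villa [17] projects each Gauss-Newton point onto $C$ in the metric $F'(x)^*F'(x)$. Gonçalves and Menezes [6] showed that approximate projections suffice for its local and global convergence. They computed these by the conditional gradient method, which only minimizes linear functions over $C$. Their analysis concerns the outer iterations and leaves open the total cost of avoiding exact projections.

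A direct estimate multiplies $O(\varepsilon^{-2})$ outer iterations by $O(\varepsilon^{-2})$ LO calls per projection. The resulting order $\varepsilon^{-4}$ also follows from the work of Lacoste-Julien [10] and of Qu, Li and Xu [16]. In moderate dimension, cutting planes reduce the cost of one projection to $O(n\log(1/\varepsilon))$; see [13, 21] for such techniques. These products look wasteful: consecutive projection problems are nearly identical, and every oracle answer stays valid throughout the run.

The lower bounds for LO oracles that we know of concern convex minimization [7, 9, 11, 15] or online learning [18]. The nonconvex bounds of [5] count derivative evaluations and require a dimension polynomial in $1/\varepsilon$. They force an algorithm to discover orthogonal directions one at a time, so they cannot exceed the dimension. In fixed dimension, fewer than order $\varepsilon^{-2}$ evaluations are known to suffice [3, 20].

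Our first goal is to prove that the product cannot be avoided, apart from one logarithm. This holds for randomized algorithms with unlimited memory and complete knowledge of $F$. Our second goal is to prove that the number of outer iterations is optimal as well. For the normalized class of Section 2, small $\varepsilon$ and $n\ge c_1\log^2(1/\varepsilon)$, the results are as follows.

| Resource | Lower bound | Gauss-Newton method |
|---|---|---|
| LO calls, $n<\varepsilon^{-2}$ | $\Omega(n\varepsilon^{-2})$ | $O(n\varepsilon^{-2}\log(1/\varepsilon))$ |
| LO calls, $n\ge\varepsilon^{-2}$ | $\Omega(\varepsilon^{-4})$ | $O(\varepsilon^{-4})$ |
| Evaluations of $(F,F')$ | $\Omega(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |

The upper bounds combine standard tools. The contribution is the lower bounds.

Several ingredients of the proof have precedents. Hidden random paths are classical in local search [1] and in nonconvex lower bounds [3, 5]. Forcing an algorithm to guess a sign vector is a device of convex complexity theory [2, 14]. Hard convex subproblems were inserted into a nonconvex chain in [12], and our passage to a conjugate function is in the spirit of Toland duality [19]. The new ingredient is a binary counter that reuses the same coordinates for order $\varepsilon^{-2}$ independent subproblems without creating stationary points along the way.

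Section 2 fixes the model and bounds the cost of one approximate projection. Section 3 gives the method and its complexity. Section 4 states and proves the lower bounds, and Section 5 lists what remains open.

## 2 Notation and preliminary results

Norms are Euclidean unless indicated. We write $\mathbb B$ for the closed unit ball, $\langle u,v\rangle_H=\langle u,Hv\rangle$, and $H(x)=F'(x)^*F'(x)$. The class $\mathcal P_n$ consists of the problems (1) with the following properties.

**(A1)** $C\subset\mathbb B\subset\mathbb R^n$ is nonempty, compact and convex, and $F$ is continuously differentiable on $\{\|x\|<2\}$.

**(A2)** On $\mathbb B$, the gradient $\nabla G$ is $1$-Lipschitz and $\|\nabla G\|\le2$.

**(A3)** On $\mathbb B$, $I\preceq H(x)\preceq2I$.

Assumption (A3) is a strong form of the hypothesis of the global convergence theorem [6, Theorem 12].

An *LO oracle* for $C$ is a map sending each $g\in\mathbb R^n$ to a minimizer of $\langle g,\cdot\rangle$ over $C$. An algorithm may use random bits and arbitrary computation between calls. It outputs a point of $\mathbb B$, which need not be feasible.

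For $x\in C$ and $p=P_C(x-\nabla G(x))$, the projection inequality gives

$$\operatorname{res}(x)^2\le\langle\nabla G(x),x-p\rangle\le\operatorname{gap}(x):=\max_{v\in C}\langle\nabla G(x),x-v\rangle. \tag{3}$$

**Lemma 1.** *Let $q:\mathbb R^n\to\mathbb R$ have a $1$-Lipschitz gradient, with $|q(0)|\le1/2$ and $\|\nabla q(0)\|\le1$. Then*

$$F_q(x):=\Big(x,\ \sqrt{16+2q(x)-\|x\|^2}\Big)$$

*satisfies the requirements on $F$ in (A1)–(A3), and $G=8+q$.*

*Proof.* The radicand is at least $15-2\|x\|-2\|x\|^2$. This is positive for $\|x\|<2$ and at least $11$ on $\mathbb B$. On $\mathbb B$ we have $\|\nabla q\|\le2$, so the gradient $u$ of the last component of $F_q$ satisfies $\|u\|^2\le9/11$. Finally, $H=I+uu^T$. □

### 2.1 Approximate projections

**Definition 1** ([6]). A point $x\in C$ is an *$\eta$-approximate projection* of $y$ in the metric $H$ if $\langle y-x,v-x\rangle_H\le\eta$ for all $v\in C$.

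**Lemma 2.** *Let $C$ be as in (A1), $I\preceq H\preceq2I$ and $0<\eta\le1/2$. An $\eta$-approximate projection of any $y$ can be found with $O(\min\{1/\eta,\ n\log(1/\eta)\})$ LO calls.*

*Proof.* Put $\phi(x)=\frac12\|x-y\|_H^2$. Definition 1 asks that $\max_{v\in C}\langle\nabla\phi(x),x-v\rangle\le\eta$. The curvature constant of $\phi$ on $C$ is at most $8$. By [9, Theorem 2], one of the first $T\ge2$ conditional gradient iterates makes this maximum at most $54/(T+2)$. This proves the first bound.

For the second bound, let

$$\ell_v(u):=\phi(u)+\langle\nabla\phi(u),v-u\rangle=\phi(v)-\tfrac12\|v-u\|_H^2 .$$

For $v\in C$, this function of $u$ is concave and $4$-Lipschitz on $\mathbb B$. Start with $U_0=\mathbb B$. At the centroid $u_i$ of $U_i$, call the oracle with $\nabla\phi(u_i)$ to obtain $v_i$. Then $\ell_{v_i}(u_i)\le\min_C\phi$. If $v_i=u_i$, this point is the exact projection. Otherwise set

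$$U_{i+1}=\{u\in U_i:\langle v_i-u_i,u-u_i\rangle_H\ge0\}.$$

Each cut retains at most a fraction $1-1/e$ of the volume [8]. With $\alpha=\eta^2/128$, after $T=O(n\log(1/\eta))$ cuts we have $\operatorname{vol}U_T<\alpha^n\operatorname{vol}\mathbb B$.

Let $x$ minimize $\phi$ over the convex hull of the $v_i$, so that $\ell_{v_i}(x)\ge\phi(x)$ for all $i$. Some $u\in(1-\alpha)x+\alpha\mathbb B$ was removed by a cut, say the $i$-th. Hence

$$\phi(x)\le\ell_{v_i}(u)+8\alpha\le\ell_{v_i}(u_i)+8\alpha\le\min_C\phi+\eta^2/16 .$$

For $v\in C$ and $t=\eta/8$, comparison with $\phi(x+t(v-x))$ gives $t\langle\nabla\phi(x),x-v\rangle\le\eta^2/16+4t^2=t\eta$. □

## 3 The method and its complexity

We use the full-step method of [6] with a constant tolerance.

**Gauss-Newton method with approximate projections**

**Step 0.** Let $\varepsilon\in(0,1/2]$. Obtain $x_0\in C$ by one LO call, and set $\eta=\varepsilon^2/64$ and $k=0$.

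**Step 1.** Compute $y_k=x_k-H(x_k)^{-1}\nabla G(x_k)$.

**Step 2.** Use Lemma 2 to compute an $\eta$-approximate projection $x_{k+1}$ of $y_k$ in the metric $H(x_k)$.

**Step 3.** If $\|x_{k+1}-x_k\|\le\varepsilon/4$, return $x_{k+1}$. Otherwise increase $k$ by one and go to Step 1.

**Lemma 3.** *Consider a problem in $\mathcal P_n$ and let $\eta\ge0$. Let $x\in C$, let $x^+$ be an $\eta$-approximate projection of $x-H(x)^{-1}\nabla G(x)$ in the metric $H(x)$, and put $d=x^+-x$. Then*

$$G(x^+)\le G(x)-\tfrac12\|d\|^2+\eta,\qquad \operatorname{res}(x^+)\le3\|d\|+\sqrt\eta .$$

*Proof.* Definition 1 says that $\langle\nabla G(x)+H(x)d,\ x^+-v\rangle\le\eta$ for $v\in C$. Taking $v=x$ and using (A2) and (A3) gives the first inequality. The vector $\nabla G(x)+H(x)d$ is within $3\|d\|$ of $\nabla G(x^+)$. Thus the first inequality of (3) gives $\operatorname{res}(x^+)^2\le\eta+3\|d\|\operatorname{res}(x^+)$, which implies the second claim. □

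**Theorem 4.** *For every problem in $\mathcal P_n$, the method returns $x\in C$ with $\operatorname{res}(x)\le\varepsilon$. It uses at most $1+256\varepsilon^{-2}$ evaluations of $(F,F')$ and*

$$O\big(\varepsilon^{-2}\min\{n\log(1/\varepsilon),\ \varepsilon^{-2}\}\big)$$

*LO calls.*

*Proof.* By Lemma 3, every iteration except the last decreases $G$ by at least $\varepsilon^2/64$, and the output has residual at most $7\varepsilon/8$. By (A2), $G$ varies by at most $4$ on $C$. Lemma 2 bounds the cost of each iteration. □

## 4 Lower bounds

Write $x\in\mathbb R^n$ as $(x^{\rm I},x^{\rm II},x^0)$, where $x^{\rm I}$ has $\lfloor n/2\rfloor$ coordinates and $x^0$ is a scalar. Let $F_n$ be the real analytic map that Lemma 1 associates with

$$q(x)=\tfrac12\|x^{\rm I}\|^2-\tfrac12\|x^{\rm II}\|^2+x^0. \tag{4}$$

There are absolute constants $\varepsilon_0,c_0,c_1>0$ for which the next two theorems hold. Their proofs occupy Subsections 4.1–4.3.

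**Theorem 5.** *Let $0<\varepsilon\le\varepsilon_0$, $n\ge c_1\log^2(1/\varepsilon)$ and $F=F_n$. Consider a randomized algorithm that knows $F$, accesses $C$ only through an LO oracle, and makes at most*

$$c_0\,\varepsilon^{-2}\min\{n,\ \varepsilon^{-2}\}$$

*calls. There are a compact convex set $C\subset\mathbb B$ and an LO oracle for it such that the output satisfies $\operatorname{res}(x)\le\varepsilon$ with probability at most $1/4$.*

**Theorem 6.** *Let $0<\varepsilon\le\varepsilon_0$, $n\ge c_1\log^2(1/\varepsilon)$ and $C=\mathbb B$. Consider a randomized algorithm that knows $C$ and accesses $F$ through at most $c_0\varepsilon^{-2}$ evaluations of $(F,F')$. There is a problem in $\mathcal P_n$ with this feasible set on which the output satisfies $\operatorname{res}(x)\le\varepsilon$ with probability at most $1/4$.*

Since $F$ is known in Theorem 5, neither higher derivatives nor any choice of line search can improve its bound. The bound also applies to two other stopping tests.

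**Corollary 7.** *Theorem 5 remains true if the task is to find either*

1. *a point $x\in C$ with $\operatorname{gap}(x)\le\varepsilon^2$; or*
2. *points $x,x^+$ as in Lemma 3 that pass the tests used in [6], namely $\eta=\theta^2\|x^+-x\|_{H(x)}^2$ with $0\le\theta\le1$, and $\|x^+-x\|_{H(x)}\le\varepsilon/4$.*

*Proof.* By (3) and Lemma 3, respectively, each task yields a point with residual at most $\varepsilon$. □

Item 1 counts LO calls. For a lower bound on the stochastic gradients needed to make the gap small, see [4].

### 4.1 A family of convex functions

Fix integers $J,r\ge1$, put $K=2^J$, and fix an integer $M$ with $1\le M\le K$. Take the complete binary tree with $K$ leaves at level $0$ and root $o$ at level $J$. List its nodes in postorder as $v_1,\dots,v_{2K-1}=o$: first the left subtree, then the right subtree, then the node itself.

**Parameters.** For $0\le j\le J$, let $\delta_j=\frac18\,2^{-\min\{j,J-j\}/8}$. Define

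$$h_0=8,\qquad(1-3\delta_j)h_j=2(1+\delta_{j-1})h_{j-1}\quad(j\ge1),$$

$$m_j=\delta_jh_j,\qquad\rho_j^2=8h_j/\delta_j,\qquad\gamma_j=\delta_j^2/32 .$$

Then $m_0=1$, $\rho_j>3$, and

$$h_j-3m_j=2h_{j-1}+2m_{j-1},\qquad 2h_{j-1}\le h_j\le4h_{j-1},\qquad4\gamma_j\rho_j^2=m_j. \tag{5}$$

The sum of the $\delta_j$ is bounded independently of $J$. Hence $h_j=O(2^j)$ and $\rho_j^2=O(2^j2^{(J-j)/8})$.

**Variables.** The variables are $w\in\mathbb R^M$ and a vector $z$ made of $2J+1$ blocks $z_\beta\in\mathbb R^r$. One block serves the root. At each level $j<J$, one block serves all left children and another serves all right children. We write $z_v$ for the block serving $v$, and $\rho_\beta=\rho_j$ for a block of level $j$. For an absolute constant $c_2$,

$$h_J\le S^2:=9M+\sum_\beta\rho_\beta^2\le c_2K. \tag{6}$$

In each block, let $\Pi$ be the projection onto the centered ball of radius $\rho_\beta$, and let

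$$\chi_\beta(u)=\max_{\|b\|\le\rho_\beta}\big\{\langle b,u\rangle-\tfrac12\|b\|^2\big\}.$$

This function is convex, its gradient is $\Pi$, and $0\le\chi_\beta(u)\le\frac12\|u\|^2$.

**Hidden data.** Each node $v$ of level $j$ has a *key* $k_v\in\{\pm\rho_j/\sqrt r\}^r$. Each leaf also has a *sign vector* $e_v\in\{\pm1\}^M$. If $\beta$ is the block of $v$, put

$$D_v(z):=\chi_\beta(z_v)-\langle k_v,z_v\rangle+\tfrac12\rho_j^2=\tfrac12\max\Big\{1,\frac{\|z_v\|}{\rho_j}\Big\}\|\Pi z_v-k_v\|^2. \tag{7}$$

The gradient of $D_v$ is $\Pi z_v-k_v$ in that block and zero elsewhere. Put also

$$N(w)=3\sqrt M\,\|w\|_\infty,\qquad E_v(w)=3\sqrt M\,\max_ie_{v,i}w_i\le N(w).$$

**The recursion.** For a leaf $v$, define

$$f_v=\max\big\{\,0,\ \ 6+E_v-N,\ \ 5-N-\gamma_0D_v,\ \ h_0-\delta_0D_v\,\big\}. \tag{8}$$

We call these four entries the *floor*, *gate*, *link* and *top* of $v$. For a node $v$ of level $j\ge1$ with left child $L$ and right child $R$, define

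$$f_v=\max\big\{\,f_L,\ \ h_{j-1}+m_{j-1}-D_L+f_R,\ \ h_j-2m_j-D_R-\gamma_jD_v,\ \ h_j-\delta_jD_v\,\big\}. \tag{9}$$

Its last two entries are the *link* and *top* of $v$. Finally, let

$$\Psi_0(w,z)=N(w)+\sum_\beta\chi_\beta(z_\beta),\qquad\Psi=\Psi_0+f_o .$$

Informally, a link leads slowly toward a new key, and the top takes over near that key. A gate hides the link of its leaf until all $M$ signs have been found. Near the key of $L$, the blocks used below $L$ become free for the nodes below $R$.

Expanding (8) and (9) writes $\Psi$ as a maximum of finitely many *pieces*. A piece of the node $v$ is the sum of three parts:

- the function $\Psi_0$;
- the floor, gate, link or top of $v$;
- one term $h_{j-1}+m_{j-1}-D_L$ for each ancestor that has $v$ in its right subtree, where $j$ is the level and $L$ the left child of that ancestor.

A piece is *active* at a point if it equals $\Psi$ there. An active piece attains each of the nested maxima through which it passes.

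**Lemma 8.** *The following statements hold.*

**i)** *For $v$ of level $j$, we have $0\le f_v\le h_j$, and each entry of $f_v$ other than the top is at most $h_j-2m_j$. If such an entry attains the maximum, then $D_v\ge2h_j$.*

**ii)** *Every piece of $v$ is convex and has the form*

$$\text{constant}+\varphi(w)+\sum_\beta\chi_\beta(z_\beta)-\sum_u\lambda_uD_u(z),\qquad0<\lambda_u\le1. \tag{10}$$

*Here $\varphi=E_v$ for a gate, $\varphi=0$ for the link of a leaf, and $\varphi=N$ otherwise. The nodes $u$ use distinct blocks, and none comes after $v$ in postorder.*

**iii)** *$\Psi$ is convex. The domain of its conjugate is*

$$Q=\{(a,b):\|a\|_1\le3\sqrt M,\ \|b_\beta\|\le\rho_\beta\ \text{for all }\beta\},$$

*and $|\Psi^*|\le S^2$ on $Q$. All subgradients of $\Psi$ lie in $Q$, and all points of $Q$ have norm at most $S$.*

*Proof.* (i) The bounds follow by induction from (5), using $h_0-2m_0=6$ at the leaves. If an entry other than the top is maximal, then $h_j-\delta_jD_v\le h_j-2m_j$, which gives $D_v\ge2h_j$.

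(ii) The nodes $u$ are among $v$, its right child, and the left siblings of $v$ and of its ancestors. These use distinct blocks and do not follow $v$. By (7), $\chi_\beta-\lambda_uD_u$ is $(1-\lambda_u)\chi_\beta$ plus an affine function, so it is convex.

(iii) Convexity follows from (ii). We have $\Psi_0\le\Psi\le\Psi_0+h_J$, and so $\Psi_0^*-h_J\le\Psi^*\le\Psi_0^*$. The function $\Psi_0^*$ equals $\frac12\|b\|^2$ on $Q$ and $+\infty$ elsewhere. Now use (6). □

Say that $z$ is *near* a node $v$ of level $j$ if $D_v(z)\le h_j/\delta_j=\rho_j^2/8$. Say that $u\in\mathbb R^r$ *guesses* $v$ if $\langle u,k_v\rangle>\frac12\|u\|\|k_v\|$. Guessing is unaffected by positive scaling of $u$.

**Lemma 9.** *The following statements hold.*

**i)** *If the top of $v_l$ is active at $(w,z)$, then $z$ is near $v_l$. If another piece of $v_l$ is active and $l\ge2$, then $z$ is near $v_{l-1}$.*

**ii)** *If $z$ is near a node $v$ of level $j$ and $\|u-z_v\|\le\rho_j/3$, then $u$ guesses $v$.*

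**iii)** *If $k_v$ is uniformly random, a fixed vector guesses $v$ with probability at most $e^{-r/8}$.*

*Proof.* (i) An entry attaining one of the maxima is nonnegative, by Lemma 8(i). This gives the claim for tops.

If $v_l$ has level $j\ge1$, then $v_{l-1}$ is its right child $R$. A nonnegative link forces $D_R\le h_j\le h_{j-1}/\delta_{j-1}$.

If $v_l$ is a leaf, take the lowest ancestor having it in its right subtree, and let $j$ be the level of that ancestor. Its left child $L$ is $v_{l-1}$. The second entry of (9) is nonnegative there, so $D_L\le2h_{j-1}+m_{j-1}\le h_{j-1}/\delta_{j-1}$.

(ii) By (7), $\|\Pi z_v-k_v\|\le\rho_j/2$, and hence $\|\Pi u-k_v\|\le5\rho_j/6$. Thus $\Pi u\ne0$ and

$$\langle\Pi u,k_v\rangle\ge\tfrac12\big(\|\Pi u\|^2+\tfrac{11}{36}\rho_j^2\big)\ge\tfrac{\sqrt{11}}6\rho_j\|\Pi u\|>\tfrac12\rho_j\|\Pi u\| .$$

The vector $u$ is a positive multiple of $\Pi u$.

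(iii) This is Hoeffding's inequality for a sum of independent signs. □

The next proposition is the main step. It shows that sharing coordinates creates no spurious stationary points.

**Proposition 10.** *If the top of the root is not active at $(w,z)$, then*

$$\|(a+w,\ b-z)\|\ge2^{-15}\qquad\text{for all }(a,b)\in\partial\Psi(w,z).$$

*Proof.* If $\|z_\beta\|>2\rho_\beta$ for some block, then $\|b_\beta-z_\beta\|>\rho_\beta$ by Lemma 8(iii), and we are done. Otherwise (7) and (5) give, for every node $v$ of level $j$,

$$D_v\le\|\nabla D_v\|^2\le4\rho_j^2,\qquad\gamma_jD_v\le m_j. \tag{11}$$

We construct one direction that has positive inner product with all the vectors $(a+w,b-z)$.

*Step 1: active links and tops have a definite slope.* Consider (9) at a node of level $j$.

If the top of $L$ is active, then $h_{j-1}\ge f_L\ge h_{j-1}+m_{j-1}-D_L$. Hence $D_L\ge m_{j-1}$.

If the top of $R$ is active, the second entry is at least the third. By (11) and (5),

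$$2h_{j-1}+m_{j-1}\ge h_j-3m_j-D_R=2h_{j-1}+2m_{j-1}-D_R .$$

Hence $D_R\ge m_{j-1}$.

The top of the root is not active. So an active top of a node $v$ of level $j$ has $D_v\ge m_j$. An active link has $D_v\ge2h_j$ by Lemma 8(i). In both cases (11) shows that the coefficient $\lambda_v$ in (10) satisfies

$$\lambda_v\|\nabla D_v\|\ge\min\{\delta_j\sqrt{m_j},\ \gamma_j\sqrt{2h_j}\}\ge\gamma_j\sqrt{h_j}\ge2^{-10+j/4}. \tag{12}$$

The last inequality uses $\gamma_j\ge2^{-11-j/4}$ and $h_j\ge2^{j+3}$.

*Step 2: active pieces use at most one key per block.* Suppose that the second entry of (9) attains the maximum. Comparing it with the top of $L$ gives

$$2h_{j-1}+m_{j-1}-D_L\ge h_{j-1}-\delta_{j-1}D_L .$$

Thus $D_L\le\frac97h_{j-1}<2h_{j-1}$. By Lemma 8(i), only the top of $L$ attains the maximum in $f_L$.

Now walk from the root to a leaf. At each node, go right if the right subtree has an active piece, and go left otherwise. By the preceding paragraph, every active piece either belongs to a node of this path or is the top of a left child of such a node.

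Let $V$ consist of the root and all children of nodes on the path. Every node $u$ occurring in (10) for an active piece lies in $V$. Moreover, $V$ has exactly one node for each block.

*Step 3: the direction in $z$.* For $u\in V$ of level $j$, set

$$\zeta_u=2^{12-j/4}\,\frac{k_u-\Pi z_u}{\|k_u-\Pi z_u\|},$$

with $\zeta_u=0$ if the denominator vanishes. This defines a vector $\zeta$ with $\|\zeta\|\le2^{14}$.

Let $(a,b)$ be a subgradient of an active piece. Then $b-z=(\Pi z-z)-\sum_u\lambda_u\nabla D_u$, where $\Pi$ acts blockwise. The projection inequality gives $\langle\Pi z_u-z_u,\ k_u-\Pi z_u\rangle\ge0$ in each block. By Step 2, each term $-\lambda_u\langle\nabla D_u,\zeta\rangle$ is nonnegative too. Together with (12), this yields

$$\langle b-z,\zeta\rangle\ge\begin{cases}4&\text{for a link or a top},\\0&\text{for a floor or a gate}.\end{cases} \tag{13}$$

*Step 4: the direction in $w$.* Let $v$ be the leaf at the end of the path. It is the only leaf whose floor or gate can be active. Put $w^*=-e_v/\sqrt M$. Then $\|w^*\|=1$, $N(w^*)=3$ and $E_v(w^*)=-3$.

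By (11), the link in (8) is at least $4-N(w)$. So an active floor forces $N(w)\ge4$, and an active gate forces $E_v(w)\ge-2$. Convexity of $\varphi$ gives

$$\langle a,w-w^*\rangle\ge\varphi(w)-\varphi(w^*)\ge\begin{cases}-3&\text{for a link or a top},\\1&\text{for a floor or a gate}.\end{cases} \tag{14}$$

*Step 5: conclusion.* Adding (13) and (14), we get $\langle a,w-w^*\rangle+\langle b-z,\zeta\rangle\ge1$ for every subgradient of an active piece. The inequality extends to the convex hull of these subgradients, which is $\partial\Psi(w,z)$.

With $\tau=\|w-w^*\|$, we have $\langle w,w-w^*\rangle\ge\tau^2-\tau$. The Cauchy–Schwarz inequality now gives

$$\|(a+w,b-z)\|\ge\frac{1-\tau+\tau^2}{\sqrt{\tau^2+2^{28}}}\ge\frac{(1+\tau^2)/2}{2^{14}\sqrt{1+\tau^2}}\ge2^{-15}. \qquad\square$$

We may append to $w$ and $z$ further coordinates on which $\Psi$ does not depend. Subgradients vanish in these coordinates, and Proposition 10 remains true.

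### 4.2 Proof of Theorem 5

Put $s=2^{19}\varepsilon$. Let $K$ be the largest power of two with $4c_2Ks^2\le1$, and set

$$M=\min\{K,\lfloor n/2\rfloor\},\qquad r=\lceil8\ln(16K^3)\rceil .$$

For small $\varepsilon_0$, we have $K\ge2$ and $K=\Theta(\varepsilon^{-2})$. By (6), $sS\le1/2$. For large $c_1$, the $(2J+1)r=O(\log^2(1/\varepsilon))$ coordinates of $z$ fit into $x^{\rm II}$. The coordinates of $w$ fit into $x^{\rm I}$, and we pad both vectors as described above. It suffices to treat algorithms making at most $T\le KM/16$ calls.

**The set and its oracle.** Define

$$C=\{(sa,\ sb,\ s^2y):(a,b)\in Q,\ \Psi^*(a,b)\le y\le S^2\}.$$

By Lemma 8(iii), this is a nonempty compact convex subset of $\mathbb B$. Consider a query $g=(\bar g,g^0)$.

If $g^0\le0$, the oracle returns $(s\xi,s^2S^2)$, where $\xi$ minimizes $\langle\bar g,\cdot\rangle$ over $Q$ and is chosen by a fixed rule. This answer does not depend on the hidden data.

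If $g^0>0$, put $(w,z)=-\bar g/(sg^0)$. By Fenchel duality, the minimizers of $\langle g,\cdot\rangle$ over $C$ are exactly the points

$$(s\xi,\ s^2\Psi^*(\xi)),\qquad\xi\in\partial\Psi(w,z), \tag{15}$$

and $\Psi^*(\xi)=\langle\xi,(w,z)\rangle-\Psi(w,z)$.

The oracle takes for $\xi$ a subgradient of the first active piece in a fixed ordering, using a fixed rule for $N$. For $E_v$, it sorts the indices by decreasing $|w_i|$, breaking ties by index. It then uses the first index attaining $\max_ie_{v,i}w_i$.

**A successful output guesses the root.** Suppose that $\operatorname{res}(x)\le\varepsilon$, and write $x^+=P_C(x-\nabla G(x))=(sa,sb,s^2y)$. This point minimizes $\langle g,\cdot\rangle$ over $C$ for $g=\nabla G(x)+x^+-x$. By (4),

$$g=(sa,-sb,1)+\Delta,\qquad\|\Delta\|\le2\varepsilon .$$

In particular $g^0\ge1/2$. By (15), $(a,b)\in\partial\Psi(w,z)$ for $(w,z)=-\bar g/(sg^0)$. Substitution gives

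$$sg^0\,(a+w,\ b-z)=\Delta^0\,(sa,sb)+(-\Delta^{\rm I},\Delta^{\rm II}).$$

The right-hand side has norm at most $3\varepsilon$, so $\|(a+w,b-z)\|\le6\varepsilon/s<2^{-15}$. By Proposition 10 and Lemma 9(i), $z$ is near the root. Also $\|x^{\rm II}/s-z\|\le7\varepsilon/s<1$. By Lemma 9(ii), the root block of $x^{\rm II}$ guesses the root.

**A simulated oracle.** Draw all keys and signs independently and uniformly, and fix the random bits of the algorithm. We run the algorithm against a simulator that reads the hidden data gradually.

The simulator keeps an index $t$, initially $1$. At any time it has read the keys of $v_1,\dots,v_{t-1}$, all signs of the leaves among them, possibly some signs of $v_t$, and nothing else. Queries with $g^0\le0$ require no reading. A query corresponding to $(w,z)$ is handled as follows.

**(a)** If $v_t$ is a leaf, the simulator scans the indices in the order used by the oracle, reading each sign it has not read before. It stops at the first $i$ with $e_{v_t,i}w_i\ge0$. Such an index determines both $E_{v_t}(w)$ and the selected subgradient. The simulator then answers by the oracle's rule, using only the pieces of $v_1,\dots,v_{t-1}$ and the floor and gate of $v_t$.

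**(b)** If $v_t$ is not a leaf, or the scan finds no such index, the simulator reads $k_{v_t}$. It answers using only the pieces of $v_1,\dots,v_t$ and increases $t$ by one.

By Lemma 8(ii), these answers depend only on data already read. Once the root key has been read, the simulator gives the true answers.

Call a query *lucky* if $z_v$ guesses some node $v$ whose key is unread when the query is made. We claim that the simulated answer to any other query is the true one.

Indeed, for such a query $z$ is near none of $v_t,v_{t+1},\dots$, by Lemma 9(ii). By Lemma 9(i), the top of $v_t$ and all pieces of later nodes are inactive. If the scan stops in (a), then $E_{v_t}(w)\ge0$, so the gate of $v_t$ strictly exceeds its link. Thus every omitted piece is inactive, which proves the claim.

**Probability of success.** Conditionally on what the simulator has read, the unread keys and signs remain independent and uniform. Call the output lucky if the root key is unread and the root block of $x^{\rm II}$ guesses the root. By Lemma 9(iii), the probability that some query or the output is lucky is at most

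$$(T+1)\cdot2K\cdot e^{-r/8}\le2K^3e^{-r/8}\le1/8. \tag{16}$$

Each newly read sign stops its scan with probability at least $1/2$. Hence a query reads at most two new signs in expectation. The root key is read only after all $KM$ signs. By Markov's inequality, it is read with probability at most $2T/(KM)\le1/8$.

With probability at least $3/4$, neither event occurs. The simulated run then coincides with the true run, and the output does not guess the root. Therefore $\operatorname{res}(x)>\varepsilon$. Averaging over the random bits of the algorithm, we find a choice of keys and signs for which it succeeds with probability at most $1/4$. □

### 4.3 Proof of Theorem 6

Keep $s$, $K$ and $r$ as above. Take $M=1$, set all signs to $+1$, draw the keys independently and uniformly, and pad $z$ to $n$ coordinates. It suffices to treat algorithms making at most $T\le K$ evaluations. Define

$$\Theta(u)=\min_{w,z}\Big\{\Psi(w,z)+\tfrac12w^2-\tfrac12\|z\|^2+2\|z-u\|^2\Big\},\qquad q(x)=-\frac{s^2}{12}\,\Theta(x/s). \tag{17}$$

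The minimized function is strongly convex, with modulus $3$ in $z$. Its minimizer $(w,z)$ is unique, and $z$ is a $\frac43$-Lipschitz function of $u$. For some $(a,b)\in\partial\Psi(w,z)$,

$$a+w=0,\qquad\tfrac43u=z+\tfrac13b,\qquad\nabla\Theta(u)=4(u-z)=b-z=\tfrac43(b-u). \tag{18}$$

In particular $\nabla q$ is $1$-Lipschitz, and $\nabla q(x)=(x-sb)/9$ with $\|sb\|\le1/2$.

Since $\Psi\ge0$, we have $\Theta(0)\ge0$. Taking $(w,z)=(0,u)$ in (17) shows that $\Theta\le h_J$ everywhere. Therefore $|q(0)|\le1/48$. By Lemma 1, the map $F=F_q$ and the set $C=\mathbb B$ form a problem in $\mathcal P_n$.

The second identity in (18) and Lemma 9(ii) give the following implication for $u=x/s$:

$$\text{if the minimizer }z\text{ is near }v,\text{ then }x_v\text{ guesses }v. \tag{19}$$

For $x\in\mathbb B$, the point $x-\nabla q(x)=\frac89x+\frac19sb$ lies in $\mathbb B$. Hence $\operatorname{res}(x)=\|\nabla q(x)\|=s\|b-z\|/12$. If this is at most $\varepsilon$, then $\|(a+w,b-z)\|<2^{-15}$. By Proposition 10, Lemma 9(i) and (19), the root block of $x$ guesses the root.

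Now simulate the oracle. At the $t$-th query $x$, read $k_{v_t}$ and answer using (17), with $\Psi$ replaced by the maximum $\Psi_t$ of the pieces of $v_1,\dots,v_t$.

Suppose that $x_v$ does not guess $v$ for any $v\in\{v_t,v_{t+1},\dots\}$. By (19) and Lemma 9(i), all pieces active at the true minimizer occur in $\Psi_t$. Then $\Psi=\Psi_t$ in a neighborhood of that minimizer. By strong convexity, the two versions of (17) have the same minimizer and value. So the simulated $q(x)$ and $\nabla q(x)$ are correct, and these determine $F(x)$ and $F'(x)$.

Since $T\le K<2K-1$, the root key is never read. By the union bound (16), with probability at least $7/8$ all answers are correct and the output does not guess the root. Averaging as before completes the proof. □

**Remark 1.** The function $q$ in (17) is defined on all of $\mathbb R^n$ and satisfies $q(0)-\inf q\le1/48$. The argument for $\|\nabla q\|$ does not restrict the queries or the output. Thus the $\Omega(\varepsilon^{-2})$ lower bound of [5] for randomized first-order methods on unconstrained smooth problems already holds in dimension $O(\log^2(1/\varepsilon))$.

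## 5 Final remark

For small $\varepsilon$ and $n\ge c_1\log^2(1/\varepsilon)$, the Gauss-Newton method of Section 3 is optimal on $\mathcal P_n$ in its number of evaluations. It is also optimal in LO calls, up to a constant for $n\ge\varepsilon^{-2}$ and up to one logarithm otherwise. Reusing information across projections therefore saves at most that logarithm in the worst case.

We have not closed the logarithmic gap, and the lower bounds do not cover smaller dimensions. Our constants are far from optimized. All bounds count oracle calls and ignore arithmetic, including the centroid computations in Lemma 2. Theorem 5 concerns sets known only through their oracle, so it does not exclude faster methods for explicitly described sets such as boxes.
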